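# The Number of Inner Iterations Needed by the Inexact Fixed-Point Proximity Algorithm for $\ell_0$ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact fixed-point proximity algorithm of Fang, Xu and Yan alternates hard thresholding with a warm-started primal-dual inner loop, which runs until two accuracy tests are passed. We ask for the least number of inner steps that makes both tests unnecessary. Let $P$ and $Q\ge1$ be the normalized reciprocals of the primal and dual step sizes. We prove that $O(Q+\min\{P,Q\}\ln Q)$ steps per outer iteration guarantee convergence of the whole sequence to a local minimizer, without the Kurdyka–Łojasiewicz property. When the product of the step sizes is near its usual upper limit, this order is optimal: with fewer steps the algorithm can have an attracting cycle. For least squares with $P\ln Q=o(Q)$, the least number is asymptotic to $2W(1/e)\,Q=0.5569\ldots Q$, where $W$ is the Lambert function. Linear growth in $Q$ is needed for every damping parameter, even in dimension one.

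## 1 Introduction

Algorithms for $\ell_0$ regularization often alternate hard thresholding with the solution of a convex subproblem. For tight frame models, Shen, Xu and Zeng [11] proved convergence by showing that the support of the iterates eventually freezes. Fang, Xu and Yan [6] allowed the subproblem to be solved by a warm-started primal-dual iteration of the type in [3]. Their inner loop stops once a descent test and a summable error tolerance are both met, and its length is not estimated. They also tried a single inner step, which diverged in kernel regression but appeared to converge in deblurring. They attributed the difference to the norm of the matrix $B$ in the fidelity term.

Several results concern inner loops of prescribed length. For convex problems, Chen and Loris [4] gave a nested primal-dual method that converges with any fixed number of warm-started steps. For nonconvex problems, Gur, Sabach and Shtern [8] used inner loops of growing length. Dizon and Valkonen [5] derived sufficient conditions for single-loop methods from the contraction of the inner solver. Step-size conditions for nonconvex single-loop splittings appear in [12, 13], and those of [12] are tight. We know of no matching upper and lower bounds on the length of a primal-dual inner loop in a nonconvex method.

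This paper determines how many inner steps the algorithm of [6] needs. The answer is not the one that contraction suggests. The inner loop may take of order $P+Q$ steps to halve its error, and a contraction argument asks for of order $(P+Q)\ln(P+Q)$ steps. The true order is
$$Q+\min\{P,Q\}\ln Q .$$
For bounded $P$ the logarithm disappears. For large $P$, the inner loop may be stopped long before it has halved its error. With the choice $pq\approx\|B\|^2$ of [6], and with $p$, $\lambda/\gamma$ and the smoothness constant fixed, the required number grows like $\|B\|^2$. This gives the observation in [6] a precise worst-case form.

Section 2 describes the model and defines the number to be estimated. Section 3 proves the upper bound, and Section 4 proves the lower bounds. Section 5 finds the sharp constant for least squares. Section 6 concludes the paper.

## 2 Sparse Regularization Model and the Truncated Algorithm

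In this section we state the problem and record the basic properties of an inner step. Unmarked norms are Euclidean or spectral.

Let $D^\top D=I$ and $\lambda,\gamma>0$. Let $\psi$ be convex and bounded below, with an $\ell$-Lipschitz gradient. The objective of [6] is
$$F(u,v):=\psi(Bv)+\frac{\lambda}{2\gamma}\|u-Dv\|^2+\lambda\|u\|_0 .$$
We assume that for every index set $\Lambda$ the convex problem
$$\min\Big\{\psi(Bv)+\frac{\lambda}{2\gamma}\|u-Dv\|^2:\ \operatorname{supp}u\subseteq\Lambda\Big\}\tag{2.1}$$
has a solution. This is the fixed-point hypothesis of [6], imposed on every support. It holds for the squared loss and the squared hinge loss.

Fix $\alpha\in(0,1)$, $p,q>0$ with $pq>\|B\|^2$, and a *schedule* of positive integers $m_1,m_2,\dots$. Given $(u^k,v^k,w^k)$, the *truncated algorithm* selects
$$u^{k+1}\in\operatorname{prox}_{\alpha\gamma\|\cdot\|_0}\big((1-\alpha)u^k+\alpha Dv^k\big),\tag{2.2}$$
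which is hard thresholding at level $\sqrt{2\alpha\gamma}$. With $x:=D^\top u^{k+1}$, it then obtains $(v^{k+1},w^{k+1})$ from $(v^k,w^k)$ by $m_{k+1}$ steps of
$$v_j=\frac{\lambda x+\gamma(pv_{j-1}-B^\top w_{j-1})}{p\gamma+\lambda},\qquad w_j=\frac1q\big(I-(I+q\nabla\psi)^{-1}\big)\big(qw_{j-1}+B(2v_j-v_{j-1})\big).$$
These are the updates of [6] without the stopping tests.

**Definition 1.** Let $P,Q>0$ and $0<\kappa<PQ$. Consider all problems as above, in all dimensions and with all $\alpha\in(0,1)$, for which
$$p\gamma/\lambda=P,\qquad q\ell=Q,\qquad \ell\gamma\|B\|^2/\lambda\le\kappa .$$
A positive integer $m$ is *safe* if, for every such problem, initial point and schedule with all $m_k\ge m$, the sequence $(u^k,v^k)$ converges to a local minimizer of $F$. Let $m_*$ be the least safe integer. Define $m_{\rm LS}\le m_*$ in the same way, allowing only $\psi=\frac\ell2\|\cdot-f\|^2$.

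We next normalize the problem. With $\beta:=\lambda/\gamma$, replace $F,\psi,B,w$ by $F/\beta$, $\beta^{-1}\psi(\sqrt{\beta/\ell}\,\cdot)$, $\sqrt{\ell/\beta}\,B$ and $w/\sqrt{\beta\ell}$. From now on $\ell=\lambda/\gamma=1$ and $\|B\|^2\le\kappa$. An inner step becomes
$$(1+P)v_j=x_j+Pv_{j-1}-B^\top w_{j-1},\qquad y_j+Qw_j=Qw_{j-1}+B(2v_j-v_{j-1}),\qquad w_j=\nabla\psi(y_j).\tag{2.3}$$
Here the inner steps are numbered consecutively, and $x_j$ is the value of $x$ in use. We write $\Delta$ for backward differences.

Put $a:=(1-\alpha)/\alpha$. As in [6], expanding the square in the definition of (2.2) gives
$$F(u^{k+1},v^k)+\tfrac a2\|\Delta u^{k+1}\|^2\le F(u^k,v^k).\tag{2.4}$$
Up to a constant, $F(u^{k+1},\cdot)$ equals $H(v):=\frac12\|v-x\|^2+\psi(Bv)$. For $z=(v,w)$ define
$$L(z):=\tfrac12\|v-x\|^2+\langle w,Bv\rangle-\psi^*(w),\qquad \mathcal A(z):=\big(v-x+B^\top w,\ \partial\psi^*(w)-Bv\big).$$
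The conjugate $\psi^*$ is $1$-strongly convex, and $\mathcal A$ is maximal monotone [1]. If $(r,-\eta)\in\mathcal A(v,w)$, then
$$\begin{aligned}L(v',w)&=L(v,w)+\langle r,v'-v\rangle+\tfrac12\|v'-v\|^2,\\ L(v,w')&\le L(v,w)+\langle\eta,w'-w\rangle-\tfrac12\|w'-w\|^2.\end{aligned}\tag{2.5}$$

We use the proximal point form of (2.3), due to He and Yuan [9]. With $r_j:=v_j-x_j+B^\top w_j$ and $\eta_j:=Bv_j-y_j$, it reads
$$-M\Delta z_j=(r_j,-\eta_j)\in\mathcal A(z_j),\qquad M:=\begin{pmatrix}PI&-B^\top\\-B&QI\end{pmatrix}.\tag{2.6}$$
Since $\|B\|^2<PQ$, we have $0\prec M\preceq(P+Q)I$. Put $E_j:=\|\Delta z_j\|_M^2$, a quantity studied in [10]. The Cauchy–Schwarz inequality for $M$ gives
$$\|r_j\|^2\le PE_j,\qquad\|\eta_j\|^2\le QE_j,\qquad\|r_j\|^2+\|\eta_j\|^2\le(P+Q)E_j.\tag{2.7}$$

**Lemma 1.** *For $j\ge2$ the following statements hold.*

(a) *We have $\langle\Delta y_j,\Delta w_j\rangle\ge\|\Delta w_j\|^2$ and*
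$$E_j-E_{j-1}+2\|\Delta v_j\|^2+2\langle\Delta y_j,\Delta w_j\rangle\le2\langle\Delta x_j,\Delta v_j\rangle .$$

(b) *For $x=x_j$ there is $\delta_j\in[0,\langle\Delta y_j,\Delta w_j\rangle]$ such that*
$$L(z_j)-L(z_{j-1})=\tfrac12E_j+\tfrac Q2\|\Delta w_j\|^2-\tfrac{3P+1}2\|\Delta v_j\|^2+\delta_j .$$

(c) *For all $x$ and $w$, and also for $j=1$,*
$$L(v_j,w)+\tfrac14\|w-w_j\|^2\le H(v_j)+\tfrac12\|\eta_j\|^2\le L(z_j)+\|\eta_j\|^2 .$$

*Proof.* (a) The first inequality is the strong monotonicity of $\partial\psi^*$. Subtracting (2.6) at $j-1$ from (2.6) at $j$ and pairing with $\Delta z_j$ gives
$$\|\Delta v_j\|^2-\langle\Delta x_j,\Delta v_j\rangle+\langle\Delta y_j,\Delta w_j\rangle=\langle\Delta z_{j-1}-\Delta z_j,\Delta z_j\rangle_M\le\tfrac12(E_{j-1}-E_j).$$

(b) The update of $v$ changes $L$ by $-(P+\frac12)\|\Delta v_j\|^2$. The update of $w$ changes it by $\langle\eta_j,\Delta w_j\rangle+\delta_j$, where
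$$\delta_j:=\psi^*(w_{j-1})-\psi^*(w_j)+\langle y_j,\Delta w_j\rangle .$$
The subgradient inequalities at $w_j$ and $w_{j-1}$ give the bounds on $\delta_j$. By (2.6), $2\langle\eta_j,\Delta w_j\rangle=E_j+Q\|\Delta w_j\|^2-P\|\Delta v_j\|^2$, which yields the identity.

(c) The $1$-strongly concave function $L(v_j,\cdot)$ attains its maximum $H(v_j)$ at $\nabla\psi(Bv_j)$. This point is within $\|\eta_j\|$ of $w_j$, which gives the first inequality. Maximizing over $w'$ in (2.5) gives the second. ∎

## 3 Convergence Analysis

This section is devoted to the following upper bound.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $P>0$, $Q\ge1$ and $\kappa<PQ$,*
$$m_*\le C\big(Q+\min\{P,Q\}\ln Q\big).$$

The case $Q<1$ reduces to $Q=1$ by increasing $\ell$. We first show that square summable outer increments suffice for convergence, whatever the schedule.

**Proposition 1.** *If $\sum_k\|\Delta u^k\|^2<\infty$, then $(u^k,v^k)$ converges to a local minimizer of $F$.*

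*Proof.* Lemma 1(a) gives $E_j-E_{j-1}+\|\Delta z_j\|^2\le\|\Delta x_j\|^2$. Hence $\Delta z_j$, $r_j$ and $\eta_j$ are square summable.

Nonzero entries of $u^k$, $k\ge1$, have modulus at least $\sqrt{2\alpha\gamma}$. As in [11], the support therefore equals a fixed set $\Lambda$ for large $k$. For such $k$ we have $u^{k+1}=T_\Lambda((1-\alpha)u^k+\alpha Dv^k)$, where $T_\Lambda$ is the coordinate projection.

The solutions of (2.1) are characterized by
$$u^*=T_\Lambda Dv^*,\qquad v^*-D^\top u^*+B^\top w^*=0,\qquad w^*=\nabla\psi(Bv^*).\tag{3.1}$$
Fix one, and put $\Omega_k:=\max\{\|u^k-u^*\|^2,\|v^k-v^*\|^2\}$. Then $\|u^{k+1}-u^*\|^2\le\Omega_k$ for large $k$.

The vectors $b_j:=Bv_j-y_{j-1}=B\Delta v_j+\eta_{j-1}$ are square summable, and
$$\langle w_{j-1}-w^*,B(v_j-v^*)\rangle\ge\|w_{j-1}-w^*\|^2+\langle w_{j-1}-w^*,b_j\rangle\ge-\tfrac14\|b_j\|^2 .$$
Pairing the first equation of (2.3) with $v_j-v^*$ and using (3.1), we obtain
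$$(1+P)\|v_j-v^*\|^2\le\|x_j-D^\top u^*\|^2+P\|v_{j-1}-v^*\|^2+\tfrac12\|b_j\|^2 .$$
Thus the increases of $\Omega_k$ are summable, and $\Omega_k$ converges.

In particular the sequence has a cluster point. This point satisfies (3.1), because $\Delta u^k$, $r_j$ and $\eta_j$ tend to zero. Taking it as $(u^*,v^*)$ gives $\Omega_k\to0$.

The support of $u^*$ is $\Lambda$, and every nearby $u$ has support containing $\Lambda$. If that support is $\Lambda$, then $F(u,v)\ge F(u^*,v^*)$ by (2.1). If it is larger, the penalty jumps while the other terms are continuous. So the limit is a local minimizer. ∎

We now consider a single inner loop other than the first. Renumber its steps so that it starts at $z_0$; then $x$ is fixed, and $\eta_0$ is inherited from the preceding loop. Write
$$L_j:=L(z_j),\qquad \Phi_j:=H(v_j)+\tfrac12\|\eta_j\|^2 .$$
By Lemma 1(a), $E_1\ge E_2\ge\cdots$. The next two lemmas give times after which $\Phi_j\le\Phi_0$. The first is modeled on the $1/t$ decay of the velocity of a convex gradient flow [2].

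**Lemma 2.** *If $Q\ge1$ and $j\ge32(P+Q)+(12P+5)\log_2(4(P+Q))$, then $\Phi_j\le\Phi_0$.*

*Proof.* Let $z_*$ be the zero of $\mathcal A$, $L_*:=L(z_*)$ and $N_j:=\|z_j-z_*\|_M^2$. Monotonicity and (2.6) give $N_j+E_j\le N_{j-1}$. Hence $E_1\le N_0$ and $E_j\to0$.

By (2.5),
$$L_j\le L_*+\tfrac12\|r_j\|^2,\qquad L_*+\tfrac12\|v_j-v_*\|^2=L(v_j,w_*)\le L_j+\langle\eta_j,w_*-w_j\rangle .$$
The first inequality shows that $\limsup L_j\le L_*$. The second, with (2.6) and (2.7), gives
$$L_*-L_j\le\langle\Delta z_j,z_*-z_j\rangle_M+\tfrac12\|r_j\|^2\le\sqrt{E_jN_0}+\tfrac P2E_j .$$

Lemma 1(a) yields $2\sum_{i>j}\|\Delta v_i\|^2\le E_j$. Summing Lemma 1(b) over $i>j$ therefore gives $L_*-L_j\ge\frac12\sum_{i>j}E_i-\frac{3P+1}4E_j$. Consequently
$$nE_{j+n}\le2\sqrt{E_jN_0}+(3P+1)E_j\qquad(j,n\ge1).$$

If $E_j\le4^{-i}N_0$, it follows that $E_{j+n}\le4^{-i-1}N_0$ for $n=\lceil8\cdot2^i+12P+4\rceil$. Apply this for $0\le i<\lceil\log_2(2(P+Q))\rceil$. For $j$ as in the statement, we get $E_j\le N_0/(4(P+Q)^2)$. Lemma 1(c) and (2.7) now give
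$$\Phi_j\le L_*+(P+Q)E_j\le L_*+\tfrac14\|z_0-z_*\|^2\le L(v_0,w_*)+\tfrac14\|w_*-w_0\|^2\le\Phi_0 .\qquad∎$$

When $P$ is large, $z_*$ is too far away to be useful. We compare instead with one long implicit step from $z_0$.

**Lemma 3.** *Let $Q\ge1$ and $t:=400Q\ln(2Q)$. For every $P>0$, we have $\Phi_j\le\Phi_0$ whenever $j\ge580\,t$.*

*Proof.* By Minty's theorem there is $\hat z=(\hat v,\hat w)$ with
$$(\hat r,-\hat\eta):=M(z_0-\hat z)/t\in\mathcal A(\hat z).$$
Put $R_j:=\|z_j-\hat z\|_M$, $R:=R_0$ and
$$\Theta_j:=L_j+2QE_j-L(\hat z)-\|\hat\eta\|^2 .$$

*Step 1: it suffices to show that $\Theta_j\le R^2/(2t)$.* As in (2.7), $\|\hat\eta\|^2\le QR^2/t^2\le R^2/(4t)$. Also $\langle\hat r,v_0-\hat v\rangle=R^2/t+\langle\hat\eta,w_0-\hat w\rangle$. Lemma 1(c) and (2.5) give
$$\Phi_0\ge L(\hat z)+\langle\hat r,v_0-\hat v\rangle+\tfrac14\|\hat w-w_0\|^2\ge L(\hat z)+R^2/t-\|\hat\eta\|^2 .$$
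Since $\Phi_j\le L_j+QE_j$, we obtain $\Phi_j-\Phi_0\le\Theta_j-R^2/(2t)$.

*Step 2: $\Theta_j$ decreases.* We have $P\|\Delta v_j\|^2\ge\frac12E_j-Q\|\Delta w_j\|^2$. For $j\ge2$, Lemma 1(a,b) therefore gives
$$L_j-L_{j-1}\le-\tfrac14E_j+(2Q+1)\langle\Delta y_j,\Delta w_j\rangle\le-\tfrac14E_j+2Q(E_{j-1}-E_j).$$
That is,
$$\Theta_{j-1}-\Theta_j\ge E_j/4 .\tag{3.2}$$

*Step 3: bounds on $\Theta_j$ and $R_j$.* Let $I_j:=\langle\Delta z_j,\hat z-z_j\rangle_M$. Bounding $L(\hat v,w_j)$ from both sides by (2.5), we find
$$L_j\le L(\hat z)+I_j+\langle\hat\eta+\eta_j,w_j-\hat w\rangle-\tfrac12\|w_j-\hat w\|^2\le L(\hat z)+I_j+\|\hat\eta\|^2+\|\eta_j\|^2 .$$
This gives the first of the relations
$$\Theta_j\le I_j+3QE_j,\qquad R_{j-1}^2=R_j^2+2I_j+E_j,\qquad R_j\le R_{j-1}+R/t .\tag{3.3}$$
The second is an identity. The third follows from $\langle\Delta z_j+(z_0-\hat z)/t,\ z_j-\hat z\rangle_M\le0$, which is the monotonicity of $\mathcal A$. In particular $R_1\le2R$, $E_1\le9R^2$ and $\Theta_1\le33QR^2$.

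*Step 4: counting the steps.* Suppose that $\Theta_J>R^2/(2t)$, which forces $R>0$. Call $j\in\{2,\dots,J\}$ *fast* if $\Theta_j\le6QE_j$, and *slow* otherwise.

At a fast step, (3.2) gives $\Theta_{j-1}\ge(1+\frac1{24Q})\Theta_j$. Since $66Qt\le(2Q)^{15}$, there are at most $25Q\ln(66Qt)\le t$ fast steps.

At a slow step, (3.3) gives $I_j\ge\Theta_j/2>0$, and hence $R_j\le R_{j-1}$. Only fast steps can increase $R_j$, so $R_j\le3R$ for all $j\le J$. A slow step thus satisfies $\Theta_j\le6R\sqrt{E_j}$, and by (3.2),
$$\Theta_{j-1}-\Theta_j\ge\Theta_j^2/(144R^2).$$
At most $1+144R^2/\theta$ slow steps can therefore have $\Theta_j\in(\theta,2\theta]$. Summing over $\theta=2^iR^2/(2t)$ with $0\le i<\log_2(66Qt)$ bounds the number of slow steps by $577t$. Hence $J\le1+578t<580t$. ∎

*Proof of Theorem 1.* Use Lemma 2 if $P\le Q$, and Lemma 3 otherwise. This gives an integer $m\le C(Q+\min\{P,Q\}\ln Q)$ such that $\Phi_j\le\Phi_0$ for all $j\ge m$.

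Suppose that all $m_k\ge m$, and let $\eta^k$ be the value of $\eta_j$ at the end of the $k$th inner loop. By (2.4), for $k\ge1$,
$$F(u^{k+1},v^{k+1})+\tfrac12\|\eta^{k+1}\|^2+\tfrac a2\|\Delta u^{k+1}\|^2\le F(u^k,v^k)+\tfrac12\|\eta^k\|^2 .$$
Since $F$ is bounded below, Proposition 1 applies. ∎

## 4 Divergence Analysis

In this section we show that Theorem 1 is sharp, already for least squares.

**Theorem 2.** *There is an absolute constant $c>0$ such that, if $Q\ge1$ and $\max\{2,PQ/4\}\le\kappa<PQ$, then*
$$m_{\rm LS}\ge c\big(Q+\min\{P,Q\}\ln Q\big).$$

The examples behind Theorem 2 use redundant frames and $\alpha$ near one. Linear growth in $Q$ requires neither.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $P>0$. For all large $Q$ there is a scalar least squares problem with $D=B=1$, and a constant schedule $m_k\equiv m\ge\alpha Q/400$, for which the algorithm started at zero changes its support infinitely often.*

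From now on $\psi=\frac12\|\cdot-f\|^2$. The singular value decomposition of $B$ splits (2.3) into planar affine recursions, in each of which $B$ is a scalar $\sqrt s$ with $s\in[0,\kappa]$. Write $P':=1+P$, $Q':=1+Q$ and $s':=1+s$. The linear part of such a recursion is
$$A_s=\frac1{P'Q'}\begin{pmatrix}PQ'&-\sqrt s\,Q'\\ \sqrt s\,(P-1)&QP'-2s\end{pmatrix}.$$
By (2.6), $\|A_sz\|_M^2+2\|A_sz\|^2\le\|z\|_M^2$, so $A_s$ is a strict contraction in the $M$-norm. Its eigenvalues $\mu_i=1-\nu_i$ satisfy
$$\nu_1+\nu_2=\frac{P'+Q'+2s}{P'Q'},\qquad\nu_1\nu_2=\frac{s'}{P'Q'},\qquad\mu_1\mu_2=\frac{PQ-s}{P'Q'}.\tag{4.1}$$
The trace and determinant are positive, so real eigenvalues lie in $(0,1)$. In that case we take $\nu_1\le\nu_2$.

Run the planar recursion with $f=0$, $z_0=0$ and $x=1$. Then $v_j\to1/s'$, and we define the *relative overshoot* by $\sigma_j(s):=s'v_j-1$. Since $\sigma_0=-1$ and $\sigma_1=s'/P'-1$,
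$$\sigma_j=-\mu_2^j+\Big(\frac{s'}{P'}-\nu_2\Big)\frac{\mu_1^j-\mu_2^j}{\mu_1-\mu_2},\tag{4.2}$$
where the quotient is read as a limit if $\mu_1=\mu_2$. Put
$$\Sigma(s,m):=\sum_{i\ge1}\sigma_{im}(s),\qquad\overline\Sigma(s,m):=\sum_{i\ge1}\sup_{j\ge im}|\sigma_j(s)| .$$

The next proposition turns a total overshoot above $1/2$ into a cycle. Cycles on roots of unity were used for the heavy-ball method in [7]. Here the roots of unity form the frame, and a single nonzero coefficient travels around it.

**Proposition 2.** *If $\Sigma(s,m)>1/2$ for some $s\le\kappa$, then some least squares problem in Definition 1, with $v\in\mathbb R^3$, has a nonconstant attracting periodic orbit under the schedule $m_k\equiv m$. In particular $m_{\rm LS}>m$.*

*Proof.* The function $\Sigma(\cdot,m)$ is continuous and is negative at $0$. We may therefore assume that $s>0$ and $\frac12<\Sigma(s,m)<\frac32$.

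Let $K$ be a large integer, $\theta:=2\pi/K$ and $\zeta:=e^{\mathrm i\theta}$. Feed the planar recursion, with $f=0$, the input $x=\zeta^k$ during the $k$th inner loop. By superposition, its periodic response is $v^k=G\zeta^k$, where
$$G=\frac1{s'}\Big(1+(\zeta-1)\sum_{i\ge1}\sigma_{im}\zeta^{-i}\Big).$$
As $K\to\infty$, we have $G\to1/s'$ and $\arg G=\theta\,\Sigma(s,m)+O(\theta^2)$. For large $K$, then, $\theta/2<\arg G<3\theta/2$. The numbers
$$g_n:=\tfrac2K\operatorname{Re}(G\zeta^{-n}),\qquad n\in\mathbb Z_K,$$
thus have a strict maximum at $n=1$, and $|g_n|<1/2$.

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Let $D$ have the rows $d_n:=K^{-1/2}(1,\sqrt2\,\zeta^n)$, so that $D^\top D=I$. Take $B:=\sqrt s\,I$ and $f:=(f_0,0)$.

Prescribe $u^k:=he_k$, where $h>0$ and $e_k$ is the standard basis vector with index $k$ modulo $K$. Let $(v^k,w^k)$ be the periodic response of the inner loops. Then $(Dv^k)_{k+n}=b+hg_n$, where the constant $b$ can be given any value through $f_0$. Choose it so that $\alpha(b+hg_1)=h$. The entry $k+n$ of $(1-\alpha)u^k+\alpha Dv^k$ then equals
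$$h\big[1-\alpha(g_1-g_n)+(1-\alpha)\mathbf 1_{n=0}\big].$$

Choose $\alpha<1$ with $a<g_1-g_0$. The bracket equals $1$ for $n=1$ and lies in $(0,1)$ for every other $n$. If $h$ is slightly larger than $\sqrt{2\alpha\gamma}$, then (2.2) returns exactly $he_{k+1}$. The prescribed sequence is therefore an orbit of the algorithm.

All threshold inequalities are strict, so nearby orbits have the same supports and satisfy $u^{k+1}=\alpha\langle d_{k+1},v^k\rangle e_{k+1}$ after their first step. Since $\|d_n\|^2=3/K$, each outer iteration multiplies their deviation in $(v,w)$ by $A_s^m\otimes I+O(1/K)$. For large $K$ this is a strict contraction in the $M$-norm. ∎

We next evaluate the overshoot in two regimes. In the first, the inner loop relaxes slowly. In the second, it oscillates.

**Lemma 4.** *If $P'/Q\to0$ and $m/Q\to\tau>0$, then both $\Sigma(s,m)$ and $\overline\Sigma(s,m)$ tend to $s/(e^{\tau(1+s)}-1)$, uniformly for bounded $s$.*

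*Proof.* By (4.1), the eigenvalues are eventually real, with $Q\nu_1\to s'$ and $P'\nu_2\to1$. By (4.2), $\sigma_j=b\mu_1^j-(1+b)\mu_2^j$, where $b=(s'/P'-\nu_2)/(\nu_2-\nu_1)\to s$. Moreover $\mu_1^m\to e^{-\tau s'}$ and $\mu_2^m\to0$. These limits are uniform for bounded $s$, and it remains to sum geometric series. ∎

The limit in Lemma 4 exceeds $1/2$ exactly when $\tau<\ln(1+2s)/(1+s)$. Differentiation gives
$$c_*:=\max_{s\ge0}\frac{\ln(1+2s)}{1+s}=2W(1/e)=0.5569\ldots,$$
where $W(1/e)$ is the positive root of $we^w=1/e$. The maximum is attained at $s=1.29\ldots<2$. Proposition 2 therefore yields
$$\liminf m_{\rm LS}/Q\ge c_*\qquad\text{if }P'/Q\to0\text{ and }\kappa\ge2.\tag{4.3}$$

**Lemma 5.** *If $T:=\min\{P,Q\}$ exceeds an absolute constant and $\kappa\ge PQ/4$, then $m_{\rm LS}\ge\frac1{16}T\ln T$.*

*Proof.* Choose $s'=P'Q'/T$, so that $s\le\kappa$ for $T\ge16$. By (4.1), $\nu_1\nu_2=1/T$ and $0<\nu_1+\nu_2\le4/T$. The eigenvalues are thus $\mu=\rho e^{\mathrm i\vartheta}$ and $\bar\mu$, with
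$$\rho^2\ge1-3/T,\qquad \rho\sin\vartheta\le T^{-1/2},\qquad\vartheta\sim T^{-1/2}.$$
We have $\sigma_j=\rho^j(b\sin j\vartheta-\cos j\vartheta)$, where
$$b\rho\sin\vartheta=s'/P'-(\nu_1+\nu_2)/2\ge1/2 .$$
Hence $b\ge\sqrt T/2$.

For large $T$ there is an integer $m\in[\frac1{16}T\ln T,\frac18T\ln T]$ with $\sin m\vartheta\ge1/2$. It satisfies $\rho^m\ge e^{-2m/T}\ge T^{-1/4}$ and $\frac12\le|1-\mu^m|\le2$. Therefore
$$\Sigma(s,m)=\frac{b\rho^m\sin m\vartheta}{|1-\mu^m|^2}-\operatorname{Re}\frac{\mu^m}{1-\mu^m}\ge\frac{T^{1/4}}{16}-2>\frac12 ,$$
and Proposition 2 applies. ∎

*Proof of Theorem 2.* Since $T\ln(Q/T)\le Q$, we have $Q+T\ln Q\le3\max\{Q,T\ln T\}$. If the theorem failed, $m_{\rm LS}/\max\{Q,T\ln T\}$ would tend to zero along a sequence of admissible parameters. Then $Q\to\infty$, because $m_{\rm LS}\ge1$.

If $T\ln T\ge Q$ along a subsequence, this contradicts Lemma 5. Otherwise $T/Q\to0$, so that eventually $T=P$, and $P'/Q\to0$. This contradicts (4.3). ∎

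*Proof of Theorem 3.* Put
$$h:=\sqrt{2\alpha\gamma},\qquad f:=3h/\alpha,\qquad\rho:=1-\alpha/200,\qquad\omega:=\alpha/20,$$
and let $m:=\lceil\frac Q2\ln(1/\rho)\rceil\ge\alpha Q/400$.

For $x=u$, the inner loop has the fixed point $(\frac{u+f}2,\frac{u-f}2)$. As $Q\to\infty$, we have $\mu_1^m\to\rho$ and $\mu_2^m\to0$. The eigenprojection of $A_1$ for $\mu_1$ tends to $(v,w)\mapsto(-w,w)$. With thresholding omitted, the outer iteration therefore tends to the affine map
$$u^+=(1-\alpha)u+\alpha v,\qquad w^+=\rho w+\tfrac{1-\rho}2(u^+-f),\qquad v^+=u^+-w^+ .\tag{4.4}$$
Its range lies in the plane $v=u-w$, on which it reduces to
$$\Delta u^{k+1}=\rho\,\Delta u^k-\omega^2(u^k-f).$$
The characteristic roots $\mu,\bar\mu$ of this recursion are nonreal. They satisfy $|\mu|^2=\rho$, $|1-\mu|=\omega$ and $0.99\,\omega\le\arg\mu\le1.01\,\omega$.

For large $Q$, the affine maps are thus uniform contractions in a common norm. Thresholding changes $u^+$ by at most $h$. Hence the iterates started at zero are bounded uniformly in $k$ and $Q$.

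Suppose that the support is eventually constant for arbitrarily large $Q$. It cannot be eventually empty, because then $\alpha v^k\to3h/2>h$. Since $u^1=0$, there is a last index $k\ge1$ with $u^k=0$. Shift this index to $0$ and let $Q\to\infty$ along a subsequence. We obtain an orbit of (4.4) in the plane $v=u-w$, with $u^0=0$ and $|u^k|\ge h$ for all $k\ge1$.

Write $u^k=f+\operatorname{Re}(Z\mu^k)$, so that $|\Delta u^{k+1}|\le\omega|Z\mu^k|$. The case $k=0$ gives $\omega|Z|\ge h$. Hence there is $k_0\ge0$ with $h\le\omega|Z\mu^{k_0}|<2h$.

For $k_0<k\le k_0+7/\omega$, Bernoulli's inequality gives $|Z\mu^k|\ge0.65\,h/\omega>4f$. Over this range the argument of $Z\mu^k$ makes a full turn, in steps smaller than $0.06$. So $u^k$ changes sign while its increments are smaller than $2h$. This contradicts $|u^k|\ge h$. ∎

**Remark 1.** Summing (4.2) gives $\Sigma(s,1)=(sQ-P)/(1+s)$. A single inner step is therefore unsafe when $\kappa(2Q-1)>2P+1$. In the original variables this reads $\ell\|B\|^2(2q\ell-1)>2p+\lambda/\gamma$. The same left-hand side occurs in the sufficient condition of [13] for the single-loop Chambolle–Pock method with a weakly convex penalty.

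## 5 The Sharp Constant for Least Squares

In this section we show that the bound (4.3) is attained.

**Theorem 4.** *If $Q\to\infty$, $P\ln Q=o(Q)$ and $2\le\kappa<PQ$, then*
$$m_{\rm LS}/Q\to2W(1/e).$$

The proof rests on a partial converse of Proposition 2, with the same constant $1/2$.

**Proposition 3.** *If $\overline\Sigma(s,m)\le1/2$ for all $s\in[0,\kappa]$, then $m_{\rm LS}\le m$.*

*Proof.* Let all $m_k\ge m$. Put $x^k:=D^\top u^k$ and $N:=(I+B^\top B)^{-1}$. The minimizer of $F(u^k,\cdot)$ is $v_*^k=N(x^k+B^\top f)$. Let $\phi_k$ be the minimum value. Then
$$\phi_{k+1}=F(u^{k+1},v_*^k)-\tfrac12\langle\Delta x^{k+1},N\Delta x^{k+1}\rangle .$$
The difference $F(u^{k+1},v)-F(u^k,v)$ is affine in $v$, with gradient $-\Delta x^{k+1}$. Hence (2.4) gives
$$\phi_{k+1}-\phi_k+\tfrac a2\|\Delta u^{k+1}\|^2\le\langle\Delta x^{k+1},v^k-v_*^k\rangle-\tfrac12\langle\Delta x^{k+1},N\Delta x^{k+1}\rangle .\tag{5.1}$$

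Work in an orthonormal eigenbasis of $B^\top B$. In a coordinate with eigenvalue $s$, superposition yields
$$v^k-v_*^k=\varepsilon_k+\frac1{s'}\sum_{i=1}^k\sigma_{m_{k+1-i}+\dots+m_k}(s)\,\Delta x^{k+1-i}.$$
The term $\varepsilon_k$ comes from the initial point and decays geometrically. The index of $\sigma$ is at least $im$. For each $i$, the Cauchy–Schwarz inequality gives
$$\sum_{i\le k<n}|\Delta x^{k+1}||\Delta x^{k+1-i}|\le\sum_{1\le k\le n}|\Delta x^k|^2 .$$

Now sum (5.1) over $0\le k<n$. In each coordinate, the terms containing $\sigma$ contribute at most $\overline\Sigma(s,m)\sum_{k\le n}|\Delta x^k|^2/s'$. The last term of (5.1) absorbs them. With $S_n:=\sum_{k\le n}\|\Delta u^k\|^2$, we obtain
$$\tfrac a2S_n\le\phi_0+C_0\sqrt{S_n},$$
where $C_0$ does not depend on $n$. Thus $S_n$ is bounded, and Proposition 1 applies. ∎

*Proof of Theorem 4.* The lower bound is (4.3). For the upper bound, fix $\tau>c_*$ and put $m:=\lceil\tau Q\rceil$. For large $Q$ we have $P'\le Q'/2$ and $m\ge Q'/2$. Choose $s_0$ such that $5s'/(e^{s'/4}-1)\le1/2$ for all $s\ge s_0$. We verify the hypothesis of Proposition 3 in three ranges of $s$.

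*(i) $s\le s_0$.* Since $\tau>c_*$, the limit in Lemma 4 is less than $1/2$ throughout $[0,s_0]$. The convergence is uniform, so $\overline\Sigma(s,m)\le1/2$ there for large $Q$.

*(ii) $s>s_0$ and $s'\le Q'/(8P')$.* By (4.1), $1/P'\le\nu_1+\nu_2\le2/P'$ and $\nu_1\nu_2\le1/(8P'^2)$. The eigenvalues are real, with $\nu_2-\nu_1\ge1/(2P')$ and $\nu_1\ge s'/(2Q')$. Formula (4.2) gives $|\sigma_j|\le5s'e^{-js'/(2Q')}$. Hence
$$\overline\Sigma(s,m)\le5s'/(e^{s'/4}-1)\le1/2 .$$

*(iii) $s'>Q'/(8P')$.* If the eigenvalues are real, then
$$\nu_1\ge\frac{\nu_1\nu_2}{\nu_1+\nu_2}\ge\frac{s'}{2Q'+2s'}\ge\frac1{18P'} .$$
If they are not real, then $|\mu_i|^2\le1-1/P'$ by (4.1). In both cases $|\mu_i|\le\varrho:=1-1/(18P')$.

Since $|s'/P'-\nu_2|=|\sigma_1+\mu_2|\le Q+1$, formula (4.2) gives
$$|\sigma_j|\le(Q+2)\,j\varrho^{\,j-1}\le C_1Q^2e^{-j/(36P')}$$
with an absolute constant $C_1$. By hypothesis $m/(P'\ln Q)\to\infty$, so $\overline\Sigma(s,m)\to0$ uniformly in this range.

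Proposition 3 gives $\limsup m_{\rm LS}/Q\le\tau$. Letting $\tau\downarrow c_*$ completes the proof. ∎

**Remark 2.** One regression experiment of [6] has $\ell=1$, $\|B\|\approx863$, $p=0.85$, $\gamma/\lambda=0.6$ and $pq\approx\|B\|^2$. Thus $P=0.51$, $Q\approx8.8\times10^5$ and $c_*Q\approx4.9\times10^5$. The Gaussian deblurring experiments have $Q\approx40$. This contrast agrees with the behavior reported there. Our bounds concern the worst problem with given parameters, and a particular data set may need far fewer steps.

## 6 Conclusion

For fidelity terms with a Lipschitz gradient, both stopping tests of the inexact fixed-point proximity algorithm can be replaced by a number of inner steps fixed in advance. Near the usual step-size limit $pq=\|B\|^2$, the least such number has order $Q+\min\{P,Q\}\ln Q$. For least squares with $P\ln Q=o(Q)$, it is asymptotic to $2W(1/e)\,Q$. The obstruction is the overshoot of the warm-started inner loop, which can switch on a new coefficient at every outer iteration.

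We have not determined the sharp constant for general convex $\psi$. We also do not know whether the logarithmic term is needed when $\alpha$ is held fixed.
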